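# Ground states of a model neuron beyond storage capacity: Ultrametricity and the logarithmic law of degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical perceptron with Gaussian patterns and the error counting cost is studied at any margin and load for which the minimal number of errors is extensive. We consider the couplings that make exactly the minimal number of errors, or a bounded number more. Taking as input the recently proved Parisi formula and a labelled version of its upper bound, we show that this set is asymptotically ultrametric, and we find the limit law of the number of its valleys. Let $\gamma=\gamma(q)$ be the zero temperature order parameter at a point $q$ where it is continuous and positive. The probability that the exact minimizers form $n$ valleys at overlap resolution $q$ tends to $(1-e^{-\gamma})^n/(n\gamma)$. Each further error allowed multiplies the valleys as in a geometric branching process of mean $e^{\gamma}$. The order parameter is unbounded, so the diameter of the set of optimal neurons is bounded away from zero in probability. The Hamiltonian is not perturbed, and no parameter is averaged over.

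Keywords: *perceptron, storage capacity, ground states, ultrametricity, Parisi order parameter*

## I. Introduction

The storage capacity of a single model neuron was found by Cover [1] at zero margin and by Gardner [2] at positive margin. Gardner's formula was later proved by Shcherbina and Tirozzi [3]. Below capacity the geometry at these margins is simple: the couplings that store every pattern form a convex piece of the sphere.

Beyond capacity one asks for the couplings with the fewest errors, a problem posed by Gardner and Derrida [4]. Replica symmetry is then unstable, as is every finite breaking of it [5]. Györgyi and Reimann [6] proposed a solution with continuous replica symmetry breaking; see also [7]. They observed that the order parameter $x(q)$ vanishes for $q<1$ as the temperature $1/\beta$ goes to zero, so that thermal samples have overlap one. The product $\beta x(q)$, however, has a nontrivial limit, which they computed numerically. We call this limit $\gamma(q)$. Their formula for the free energy is now a theorem [8], and related results are given in [9,10].

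A free energy formula determines the number of errors of a neuron with $N$ couplings only up to $o(N)$. It does not say whether the best neuron is unique, how its competitors are arranged, or what $\gamma$ measures. In spin glasses, ultrametricity is known for Gibbs samples at positive temperature, under the Ghirlanda–Guerra identities [11] and in mixed even $p$-spin models [12]. Many valleys are known to exist within $o(N)$ of the ground state energy [13]. At energy differences of order one, the closest result known to us is the Poisson limit of Subag and Zeitouni [14] for the pure spherical model, which has one step of replica symmetry breaking.

In the present paper we describe the overloaded neuron at the resolution of a single error, for Gaussian patterns and whenever the minimal error is extensive. All couplings within a bounded number of errors of the optimum form an asymptotically ultrametric set. At each overlap where $\gamma$ is continuous, the numbers of its valleys have an explicit joint limit law. Since the cost is an integer, distant valleys can tie exactly, and we find that macroscopically different exact minimizers are the rule.

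Two arguments carry the proof. The first uses the rare patterns that are very stable for the Hebb rule and very unstable for a given optimal neuron. Such a pattern raises the cost of one valley by one unit, and the frequency of these patterns reveals $\gamma$. This fixes the statistics up to a phase, of the kind met in ties of geometric samples [15] and in the discrete random energy model [16]. In those models the phase prevents convergence. Our second argument shifts the margin of a single valley and shows that here the phase is uniform. The use of invariance under added disorder goes back to [17]. The last step towards ultrametricity is Panchenko's duplication argument [11].

Section II states the theorem. Section III collects the zero temperature Parisi scheme, including the two results taken from [8,9]. In Sec. IV we obtain the joint distribution of the Hebbian and the optimal stabilities. Section V proves ultrametricity and counts the valleys up to the phase, which is determined in Sec. VI.

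## II. The storage problem and its ground states

Let $g^1,\dots,g^M$ be independent standard Gaussian vectors in $\mathbb R^N$, representing the inputs multiplied by their required outputs. Let $M/N\to\alpha\in(0,\infty)$. We normalize the couplings to a unit vector $\sigma$, so that the local stabilities are $g^\mu\cdot\sigma$. For a margin $\kappa\in\mathbb R$ put

$$H(\sigma)=\#\{\mu:\ g^\mu\cdot\sigma<\kappa\},\qquad H_*=\min H,\qquad \mathcal S_k=\{\sigma:\ H(\sigma)\le H_*+k\}.\tag{2.1}$$

Let $n_k(q)$ be the largest number of points of $\mathcal S_k$ whose pairwise overlaps $\sigma\cdot\sigma'$ are all below $q$. Set $n_{-1}=0$.

A trial order parameter is a measure $\nu=\gamma(q)\,dq+\eta\,\delta_1$, where $\eta>0$ and $\gamma\ge0$ is bounded and nondecreasing on $[0,1)$. Put $D(q)=\eta+\int_q^1\gamma$. With primes denoting derivatives in $y$, let

$$\partial_q\varphi+\tfrac12\varphi''+\tfrac12\gamma\,\varphi'^2=0,\qquad \varphi(1,y)=U_\eta(y):=-\min\Big\{1,\frac{(\kappa-y)_+^2}{2\eta}\Big\}.\tag{2.2}$$

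Up to sign and parametrization, the zero temperature functional of [6] is

$$\mathcal P(\nu)=\frac12\int_0^1\frac{dq}{D(q)}+\alpha\,\varphi(0,0),\qquad e_*=-\inf_\nu\mathcal P(\nu).\tag{2.3}$$

We shall see that $H_*/N\to e_*$. Taking $\gamma=0$ and $\eta$ large shows that $e_*>0$ whenever $\alpha\,\mathbb E(\kappa-Z)_+^2>1$, with $Z$ standard Gaussian. For $\kappa\ge0$ this is the entire region beyond Gardner's capacity.

**Theorem.** *Suppose $e_*>0$. There is a nondecreasing function $\gamma_*$ on $[0,1)$, zero near $0$ and unbounded, such that $\gamma_j\to\gamma_*$ at continuity points along every minimizing sequence of (2.3). Put $q_0=\inf\{q:\gamma_*(q)>0\}$. For every fixed $k\ge0$ the following hold as $N\to\infty$.*

*(a) For every $\epsilon>0$, with probability tending to one, all $\sigma,\sigma',\sigma''\in\mathcal S_k$ satisfy*

$$\sigma\cdot\sigma'\ge q_0-\epsilon,\qquad \sigma\cdot\sigma'\ge\min(\sigma\cdot\sigma'',\ \sigma'\cdot\sigma'')-\epsilon .$$

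*(b) Let $q$ be a continuity point with $\gamma=\gamma_*(q)>0$. With probability tending to one, $\sigma\cdot\sigma'\ge q$ is an equivalence relation on $\mathcal S_k$. We call its classes valleys. For integers $m_0\ge1$ and $m_1,\dots,m_k\ge0$ with sum $n$,*

$$\mathbb P\big(n_\ell(q)-n_{\ell-1}(q)=m_\ell,\ 0\le\ell\le k\big)\to\frac{(n-1)!\,(1-e^{-\gamma})^n}{\gamma}\prod_{\ell=0}^k\frac{e^{-\gamma(k-\ell)m_\ell}}{m_\ell!}.\tag{2.4}$$

*(c) The minimizer is macroscopically nonunique:*

$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mathbb P(\operatorname{diam}\mathcal S_0\le\delta)=0 .$$

For $k=0$, (2.4) is the logarithmic distribution. In the limit, given $n_0,\dots,n_k$, the number $n_{k+1}$ is a sum of $n_k$ independent geometric variables on $\{1,2,\dots\}$ with mean $e^\gamma$. The case $n=1$ gives the order parameter a direct meaning:

$$\mathbb P(\text{all overlaps in }\mathcal S_k\text{ are at least }q)\to e^{-k\gamma}\,\frac{1-e^{-\gamma}}{\gamma}.\tag{2.5}$$

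This does not conflict with the thermal overlap being one in [6], since the Gibbs measure also weighs valleys by their volume. We do not determine the joint law at several values of $q$, nor do we claim that $\gamma_*$ is continuous.

Throughout, the margin may be $\kappa+O(1/N)$. The *best point* of a closed set is the lexicographically first of its points of minimal cost. It exists because $H$ is lower semicontinuous. A *penalty* is a bounded, integer valued, lower semicontinuous function $\tau$ on the sphere, independent of the patterns.

## III. The Parisi scheme at zero temperature

For a Brownian motion $B$ and a progressively measurable control $u$, put

$$X_q=B_q+\int_{[0,q]}u\,d\nu,\qquad \mathcal V_\nu(F)=\sup_u\mathbb E\Big[F(X_1)-\frac12\int u^2d\nu\Big].$$

For nondecreasing $x:[0,1]\to[0,1]$, let

$$S(x)=\frac12\int_0^1\Big[\Big(\int_q^1x\Big)^{-1}-\frac1{1-q}\Big]dq .$$

We use two results, in which $d\sigma$ is the uniform probability measure on the sphere.

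**(P1)** [8, main theorem]. For bounded continuous $F$ and $\beta>0$,

$$\frac1{\beta N}\,\mathbb E\ln\int e^{\beta\sum_\mu F(g^\mu\cdot\sigma)}d\sigma\to\inf_x\Big\{\frac{S(x)}\beta+\alpha\,\mathcal V_{\beta x\,dq}(F)\Big\}.$$

**(P2)** [9, Theorem 2.1, with labels as in Appendix G]. Let $w_\mu$ be i.i.d. labels with finitely many values, independent of the patterns. Let each $F(w,\cdot)$ be bounded and Lipschitz. Then for every $x$,

$$\limsup_N\frac1{\beta N}\,\mathbb E\ln\int e^{\beta\sum_\mu F(w_\mu,g^\mu\cdot\sigma)}d\sigma\le\frac{S(x)}\beta+\alpha\,\mathbb E_w\mathcal V_{\beta x\,dq}\big(F(w,\cdot)\big).$$

In [9] the bound is written for an arbitrary prior on the sphere. For the uniform prior, its entropy term is at most $S(x)$ by the spherical linear-field formula of [8].

To handle the discontinuity of the cost we need a known property of Gaussian maxima [18]. Let $A$ be a compact set of unit vectors, $Z_A=\max_{\sigma\in A} g\cdot\sigma$, and $G$ the standard Gaussian measure. If the interval $I$ lies to the left of the interval $I'$, then

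$$\mathbb P(Z_A\in I)/G(I)\le\mathbb P(Z_A\in I')/G(I').\tag{3.1}$$

Indeed, for finite $A$ the density of $Z_A$ relative to $G$ is $\sum_{\sigma\in A}\mathbb P(Z_A\le y\mid g\cdot\sigma=y)$, which is nondecreasing in $y$. The general case follows by approximation.

Raising the margin of one pattern from $\kappa$ to $\kappa'$ increases $\min(H+\tau)$ exactly when $Z_A\in[\kappa,\kappa')$, where $A$ is the set of minimizers without that pattern. Raising the margins one at a time, we get for bounded $\kappa<\kappa'$

$$0\le\mathbb E\min(H_{\kappa'}+\tau)-\mathbb E\min(H_\kappa+\tau)\le CM(\kappa'-\kappa).\tag{3.2}$$

Write $U(y)=-\mathbf 1\{y<\kappa\}$. Then $\varphi(0,0)=\mathcal V_\nu(U)$.

**Proposition 1.** *We have $H_*/N\to e_*$ in probability. If $F$ is Lipschitz on $\mathbb R^2$ and the $w_\mu$ are independent standard Gaussian labels, then for every trial $\nu$,*

$$\frac1N\max_\sigma\sum_\mu F(w_\mu,g^\mu\cdot\sigma)\le\frac12\int_0^1\frac{dq}{D}+\alpha\,\mathbb E_w\mathcal V_\nu\big(F(w,\cdot)\big)+o_{\mathbb P}(1).\tag{3.3}$$

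*Proof.* Both random quantities concentrate, by bounded differences and by Gaussian concentration respectively. The pattern matrix has norm $O(\sqrt N)$. Hence clipping the arguments of $F$ at a high level and rounding $w$ finely changes both sides of (3.3) arbitrarily little. For the same reason the maximum differs from the free energy in (P2) by $O(\beta^{-1}\ln\beta)$.

In (P2) take $x=\gamma/\beta$ on $[0,1-\eta/\beta)$ and $x=1$ afterwards. As $\beta\to\infty$, $S(x)/\beta\to\frac12\int D^{-1}$. By Laplace's method the last interval replaces $F$ by $\max_{y'}[F(y')-(y'-y)^2/2\eta]$, which is the effect of the atom of $\nu$. This proves (3.3).

Conversely, given $x$, put $\nu=\beta x\,dq+\eta\delta_1$. Since $\int_q^1x\le1-q$,

$$\frac12\int\frac{dq}D\le\frac{S(x)}\beta+\frac{\ln(1+\beta/\eta)}{2\beta},\qquad \mathcal V_\nu(F)\le\mathcal V_{\beta x\,dq}(F)+\frac\eta2\operatorname{Lip}(F)^2 .$$

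Apply (3.3) to a Lipschitz function between $U$ and $U(\cdot+\delta)$. Apply (P1) to one between $U(\cdot-\delta)$ and $U$, letting $\beta\to\infty$ and then $\eta\to0$. All limit points of $\mathbb EH_*/N$ then lie between $e_*(\kappa-\delta)$ and $e_*(\kappa+\delta)$. Using this at the margins $\kappa\pm\delta$, together with (3.2), proves convergence. ∎

We recall the standard control theory of (2.2) for bounded $\gamma$ and Lipschitz terminal data [19]. The optimal process $Y$ has control $u_q=\varphi'(q,Y_{q-})$, a bounded nonnegative martingale. The *regret* of a control is $\varphi(0,0)$ minus its payoff. For $s<1$ it equals

$$\frac12\,\mathbb E\int_0^s\gamma\,\big(u_q-\varphi'(q,X_q)\big)^2dq+\mathbb E\,r_s,\tag{3.4}$$

where $r_s\ge0$ is the conditional regret after time $s$. By the formulas of Itô and Girsanov, $Y$ on $[0,s)$, $s\le1$, has density

$$\exp\int_{[0,s)}\big[\varphi(s,B_s)-\varphi(q,B_q)\big]\,d\gamma(q)\tag{3.5}$$

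relative to Wiener measure. Here $d\gamma$ includes an atom $\gamma(0)$ at zero. Finally, the first variation is

$$\delta\mathcal P=\frac12\int\mathcal F\,\delta\nu,\qquad \mathcal F(q)=\alpha\,\mathbb E u_q^2-\int_0^qD^{-2}.\tag{3.6}$$

The kink of $U_\eta$ does not affect (3.6). The difference of two solutions solves a linear equation with bounded drift, and the gradients converge almost everywhere by semiconvexity.

From now on assume $e_*>0$, and fix a minimizing sequence $\nu_j$. A constant control gives $\varphi(0,0)\ge-\mathbb P(Z<\kappa-L)-L^2/2D(0)$ for every $L$, so $D_j(0)$ is bounded. Also $\int D_j^{-1}$ is bounded, since $\varphi\ge-1$. Pass to a subsequence along which

$$\gamma_j\to\gamma_*\ \text{at continuity points},\qquad D_j(q)\to D_*(q)=\eta_*+\int_q^1\gamma_*\quad(q<1).$$

Here $\eta_*\ge0$, and $\int D_*^{-1}<\infty$ by Fatou's lemma. We prove the theorem for this $\gamma_*$, and its uniqueness follows at the end.

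The next lemma is the instability found in [5]. Compare [20] for the Sherrington–Kirkpatrick model.

**Lemma 2.** *The function $\gamma_*$ is unbounded. In particular $q_0<1$.*

*Proof.* Suppose it is bounded. Then $\eta_*>0$, so $\nu_*=\gamma_*dq+\eta_*\delta_1$ is a trial measure. Let $u$ be its optimal control, and use $u_{q\wedge s}+\delta$ as a control for $\nu_j$. Letting $j\to\infty$, $s\uparrow1$ and $\delta\downarrow0$ gives $\liminf\varphi_j(0,0)\ge\varphi_*(0,0)$. Thus $\nu_*$ is a minimizer.

By (3.6), $\mathcal F(1)=0$ and $\int_c^1\mathcal F\,dq\ge0$ for all $c$. The density (3.5) is bounded below, and $U_{\eta_*}'$ jumps at $\kappa-\sqrt{2\eta_*}$. Hence

$$\mathbb Eu_1^2-\mathbb Eu_q^2\ge c_1\,\mathbb E\operatorname{Var}\big(U'_{\eta_*}(B_1)\mid B_q\big)\ge c_2\sqrt{1-q}.$$

So $\mathcal F(q)\le-\alpha c_2\sqrt{1-q}+(1-q)/\eta_*^2$, which is negative just below $1$. This is a contradiction. ∎

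## IV. Linear response and the joint distribution of stabilities

Observables can be obtained by differentiating a Parisi formula [21]. We need the response to be uniform along the minimizing sequence.

**Lemma 3.** *Let $X^j$ be controlled processes for $\nu_j$ whose regret tends to zero, and let $Y^j$ be the optimal ones. For $q<1$ and $W\in C_b^\infty(\mathbb R^2)$,*

$$\mathbb EW(X^j_q,X^j_1)-\mathbb EW(Y^j_q,Y^j_1)\to0,\qquad \mathbb EX_1^j-\mathbb EY_1^j\to0 .$$

*Proof.* The expected control costs are bounded, so $\mathbb E(X_1^j)^2$ is bounded. The second claim therefore follows from the first.

Fix $s\in(q,1)$. By (3.4), the relative entropy of $X^j$ with respect to $Y^j$ on $[0,s]$ is at most $\gamma_j(s)$ times the regret. The two laws thus merge in total variation. By (3.5), the second has density at most $e^{\gamma_j(s)}$.

Put $\zeta=\int_{(s,1]}u\,d\nu_j$ and $d=D_j(s)$. Starting from $X_s+\delta$ with the control $u-\delta/d$ leads to the same endpoint. Hence

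$$\varphi_j(s,X_s+\delta)\ge\varphi_j(s,X_s)-r_s+\frac\delta d\,\mathbb E_s\zeta-\frac{\delta^2}{2d},\tag{4.1}$$

where $\mathbb E_s$ conditions on the past at time $s$. Applied to optimal controls, (4.1) shows that the bounded functions $\varphi_j(s,\cdot)$ are uniformly semiconvex, and hence uniformly Lipschitz. Along a subsequence they converge to a function $\psi$, differentiable almost everywhere. Using both signs of a small $\delta$ in (4.1), we obtain

$$\mathbb E_s\zeta-D_*(s)\,\psi'(X_s)\to0\quad\text{in }L^1.\tag{4.2}$$

Next we show that, as $j\to\infty$ and then $s\uparrow1$,

$$\mathbb E\min(|X_1-X_s|,\ |X_1-\kappa|)\to0 .\tag{4.3}$$

The cost after time $s$ is at least $\zeta^2/2d$, which settles the case $\eta_*=0$. If $\eta_*>0$, use the elementary inequality

$$U(X_1)-\frac{\zeta^2}{2d}\le U_d(X_1-\zeta)-\frac{\min(|\zeta|,|X_1-\kappa|)^2}{2d}.$$

Here $X_1-\zeta=X_s+B_1-B_s$, and $U_d$ is uniformly Lipschitz. On the other hand, doing nothing or aiming a constant control slightly above $\kappa$ gives $\varphi_j(s,\cdot)\ge U_d-o(1)$ as $s\uparrow1$. Since $\mathbb Er_s\to0$, (4.3) follows.

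By (4.3) we may replace $W(X_q,\cdot)$ by its secant line through the points $X_s$ and $\kappa$. By (4.2), $\mathbb EW(X_q,X_1)$ is then approximated by the expectation of a fixed bounded function of $(X_q,X_s)$. The same function serves for $Y^j$, and the two laws on $[0,s]$ merge. ∎

Controls with regret above $2|\lambda|\,\|W\|_\infty$ cannot profit from a perturbation $\lambda W$. Lemma 3 therefore gives, as $j\to\infty$ and then $\lambda\to0$,

$$\sup_u\mathbb E\Big[U(X_1)+\lambda W(X_q,X_1)-\frac12\int u^2d\nu_j\Big]\le\varphi_j(0,0)+\lambda\,\mathbb EW(Y^j_q,Y^j_1)+o(\lambda).\tag{4.4}$$

Pass to a subsequence with $\mathbb EY_1^j\to\bar y$, and put $a=\sqrt\alpha\,\bar y$.

**Lemma 4.** *We have $a>0$ and $a^2\le q_0$.*

*Proof.* We have $Y_1^j\ge B_1$. If $\bar y=0$, it follows that $\limsup\varphi_j(0,0)\le\mathbb EU(B_1)$. A small constant control does strictly better, so $a>0$.

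Fix $c\in(q_0,1)$. Let $\nu_j^\epsilon$ be $\nu_j$ multiplied by $1-\epsilon$ on $[0,c)$, and let $Y^{j,\epsilon}$ be its optimal process. Put $I_j=\int_0^c\gamma_j$, which is bounded away from zero. The change from $\nu_j$ to $\nu_j^\epsilon$ increases the first term of (2.3) by at most $\epsilon cI_j/2D_j(c)^2$.

The process $Y^{j,\epsilon}$ can also be produced under $\nu_j$, at a lower cost. Its control is a martingale, so Jensen's inequality gives

$$\varphi_j(0,0)-\varphi^\epsilon_j(0,0)\ge\tfrac12\epsilon(1-\epsilon)\,I_j\,\big(\mathbb EY_1^{j,\epsilon}/D_j(0)\big)^2 .$$

Conversely, $Y^j$ can be produced under $\nu_j^\epsilon$ at an extra cost $O(\epsilon)$. So $Y^{j,\epsilon}$ has regret $O(\epsilon)$ for $\nu_j$, and Lemma 3 applies to it.

Now $\mathcal P(\nu_j^\epsilon)\ge\mathcal P(\nu_j)-o(1)$. Letting $j\to\infty$ and $\epsilon\to0$ yields $a^2/D_*(0)^2\le c/D_*(c)^2$. Let $c\downarrow q_0$, and note that $D_*(q_0)=D_*(0)$. ∎

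Let $\rho$ be a subsequential limit law of $(Y^j_{a^2},Y^j_1)$. We introduce the Hebb vector, its direction, and the rescaled Hebbian stabilities:

$$h=M^{-1/2}\sum_\mu g^\mu,\qquad v=h/|h|,\qquad z_\mu=a\,(g^\mu\cdot v-\alpha^{-1/2}).$$

**Proposition 5.** *For every $K$ and every $W\in C_b^\infty(\mathbb R^2)$, uniformly over $\sigma\in\mathcal S_K$ and in probability,*

$$v\cdot\sigma\to a,\qquad \frac1M\sum_\mu W(z_\mu,g^\mu\cdot\sigma)\to\rho(W).$$

*Proof.* Let $U^\delta$ be Lipschitz, between $U(\cdot+\delta)$ and $U(\cdot+2\delta)$. For fixed $j$, the control values for $U^\delta$ tend to those for $U$ as $\delta\to0$, because $\eta_j>0$.

First let $W$ depend only on its second argument. Apply (3.3) to $U^\delta+\lambda W$ and $\nu_j$. By (4.4) and $H_*/N\to e_*$,

$$\lambda\Big[\frac1M\sum_\mu W(z_\mu,g^\mu\cdot\sigma)-\rho(W)\Big]\le o(\lambda)+o_{\mathbb P}(1)\quad\text{on }\mathcal S_K .\tag{4.5}$$

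Using both signs of $\lambda$ proves the claim for such $W$. The empirical second moments are bounded, so the mean stability $|h|\,v\cdot\sigma/\sqrt M$ tends to $\bar y$. Thus $v\cdot\sigma\to a$.

For general $W$, let $\sigma\in\mathcal S_K$ maximize the left side of (4.5). Take an independent copy $h'$ of $h$, and put $\tilde g^\mu=g^\mu+(h'-h)/\sqrt M$. These vectors are i.i.d. standard Gaussian and independent of $h$. Given $h$, the labels $w_\mu=\tilde g^\mu\cdot v$ are independent of the projections of the $\tilde g^\mu$ on $v^\perp$. Moreover $z_\mu=aw_\mu+o_{\mathbb P}(1)$, uniformly in $\mu$.

Let $\hat\sigma$ be the normalized projection of $\sigma$ on $v^\perp$, and set

$$y_\mu=aw_\mu+\sqrt{1-a^2}\;\tilde g^\mu\cdot\hat\sigma .$$

Since $h'\cdot\sigma$ is standard Gaussian and $v\cdot\sigma\to a$,

$$\sum_\mu|g^\mu\cdot\sigma-\bar y-y_\mu|=o_{\mathbb P}(N),\qquad \sum_\mu y_\mu=o_{\mathbb P}(N).$$

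Thus, for any constant $b$, the quantity $-H(\sigma)+\lambda\sum_\mu W(z_\mu,g^\mu\cdot\sigma)$ is at most

$$\max_{\hat\sigma}\sum_\mu\big[U^\delta(\bar y+y_\mu)+\lambda W(aw_\mu,\bar y+y_\mu)-b\,y_\mu\big]+o_{\mathbb P}(N).$$

Apply (3.3) in $v^\perp$, with $\nu_j$ restricted to $[a^2,1]$ and rescaled to unit time. Choose $b=\bar y/D_j(a^2)$. Taking $u+b$ as the new control removes both the shift $\bar y$ and the linear term, and adds the constant $b^2D_j(a^2)/2$. What remains is the problem in (4.4) with $q=a^2$, restricted to controls that vanish before time $a^2$. As $\delta\to0$, the bound per coupling is therefore at most

$$\frac12\int_{a^2}^1\frac{dq}{D_j}+\frac{a^2}{2D_j(a^2)}+\alpha\times\big(\text{left side of (4.4)}\big).$$

By Lemma 4, $D_*$ is constant on $[0,a^2]$. The limit of this expression is thus at most $-e_*+\alpha\lambda\rho(W)+o(\lambda)$, which gives (4.5). ∎

The order parameter can be read from the tails of $\rho$. Set $\gamma_*=0$ on the negative axis, and let $c<1$, $c\ne a^2$, be a continuity point. Let $W_t\ge0$ be a smooth bump supported within distance one of $t\,(c-a^2,\ c-1)$. Put

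$$\varpi_t=\mathbb EW_t(B_{a^2},B_1),\qquad R_t=\rho(W_t)/\varpi_t .$$

**Lemma 6.** *As $t\to\infty$, $R_t\to e^{-\gamma_*(c)}$.*

*Proof.* For large $t$ there is no final jump on the support of $W_t$, and $\varphi_j(1,\cdot)=-1$ there. By (3.5), $R_t$ is the limit in $j$ of the mean of

$$\exp\Big(-\int\big[1+\varphi_j(q,B_q)\big]\,d\gamma_j(q)\Big)$$

under Wiener measure weighted by $W_t/\varpi_t$. Under this measure $B_q=t(c-q)+O_{\mathbb P}(1)$ on $[a^2,1]$, and $B$ is linear up to $O_{\mathbb P}(1)$ on $[0,a^2]$. The mass of $d\gamma_j$ on $[0,a^2/2]$ tends to zero.

The integrand lies in $[0,1]$ and tends to $1$ uniformly as $B_q\to+\infty$. A displacement larger than $\sqrt{2D_j(0)}$ never pays, so for large negative $y$,

$$1+\varphi_j(q,y)\le\mathbb P\Big(B_1-B_q\ge\kappa-y-\sqrt{2D_j(0)}\Big)\le C(1-q)/y^2 .$$

Since $\int(1-q)\,d\gamma_j\le D_j(0)$, the region $q>c$ contributes nothing in the limit. The region $q<c$ contributes $\gamma_*(c)$. ∎

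## V. Rare patterns, ultrametricity, and the counting of valleys

Add $k$ patterns to the system, and mark the quantities of the enlarged system by $+$. Suppose a point $\sigma^+\in\mathcal S_K^+$ is selected by a rule that is symmetric in all $M+k$ patterns and may use independent randomness. Let $F$ be a bounded symmetric observable, zero when no point is selected. Exchangeability and Proposition 5 give

$$\mathbb E\Big[F\prod_{\mu>M}W_t(a\,g^\mu\cdot v,\ g^\mu\cdot\sigma^+)\Big]=(R_t\varpi_t)^k\,\mathbb EF+o(1).\tag{5.1}$$

We used that $g^\mu\cdot v^+-\alpha^{-1/2}=g^\mu\cdot v+o_{\mathbb P}(1)$ for a new pattern. The identity may be summed over a bounded number of selected points.

A *probe* aimed at a point $\sigma\in\mathcal S_K$ of the old system is a Gaussian pattern $g$ whose law is reweighted by $W_t(a\,g\cdot v,g\cdot\sigma)$. The normalizing constant tends to $\varpi_t$. The component of $g$ in the plane of $v$ and $\sigma$ is $t(cv/a-\sigma)+O(1)$, and the other components remain standard Gaussian. Write $\operatorname{wd}(A)=\mathbb E\sup_{\sigma\in A}|g\cdot\sigma|$ for the Gaussian width of a fixed set. Then, for fixed $t$ and large $N$, with probability tending to one over the old system,

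$$\mathbb E_{\rm probe}\sup_{\sigma'\in\mathcal S_K}\big|g\cdot\sigma'-t(c-\sigma\cdot\sigma')\big|\le C+\operatorname{wd}(\mathcal S_K).\tag{5.2}$$

For large $t$, a probe is therefore violated at overlaps above $c$ and satisfied at overlaps below $c$. We always let $N\to\infty$ before $t\to\infty$.

Let $\sigma_\tau$ be the best point for $H+\tau$. If $\sigma_\tau^+$ violates all the new patterns, it is also the best point without them. Thus (5.1) gives

$$\mathbb P(\sigma_\tau\text{ remains best after }k\text{ probes aimed at it})=R_t^k+o(1).\tag{5.3}$$

**Lemma 7.** *For each $K$, $\operatorname{wd}(\mathcal S_K)$ is tight. So are the packing numbers of $\mathcal S_K$ at any fixed distance.*

*Proof.* Take $\tau=0$, $c=-2$ and $k=K+1$. Let $\bar g$ be the average of the components of the probes orthogonal to $v$ and $\sigma_\tau$. Choose $\sigma'\in\mathcal S_K$ to maximize $\bar g\cdot\sigma'$. The deviations of these components from $\bar g$ are independent of $\bar g$. Every probe therefore has stability at least $\operatorname{wd}(\mathcal S_K)/(2\sqrt k)-Ct-O_{\mathbb P}(1)$ at $\sigma'$.

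If the width exceeds a suitable $L(t)$, then with probability at least $1/2$ the point $\sigma'$ satisfies all the probes and beats $\sigma_\tau$. By (5.3),

$$\mathbb P\big(\operatorname{wd}(\mathcal S_K)>L(t)\big)\le2(1-R_t^k)+o(1),$$

and $R_t\to1$. The packing numbers are bounded by Sudakov's inequality. ∎

Bounded width allows a set independent of the patterns to isolate a prescribed cap. Suppose $\operatorname{wd}(\mathcal S_K)\le L$ and $\sigma\in\mathcal S_K$, and let $\xi$ be an independent standard Gaussian vector. With probability at least $\frac12G([T,T+1])$,

$$|\xi\cdot\sigma'-T\,\sigma\cdot\sigma'|\le2L+1\quad\text{for all }\sigma'\in\mathcal S_K.\tag{5.4}$$

For large $T$, the set $Q=\{\sigma':\xi\cdot\sigma'\ge rT\}$ then agrees on $\mathcal S_K$ with the cap $\{\sigma\cdot\sigma'\ge r\}$, up to an arbitrarily small change in $r$.

*Proof of part (a).* Suppose that, with probability bounded below along a subsequence, $\mathcal S_K$ contains $\sigma,\sigma'$ with overlap at most $c-2\epsilon$, where $c<q_0$. Take $\tau=(K+1)\mathbf 1_{Q^c}$, with $r$ close to one. By (5.4), $\sigma_\tau$ lies within $\epsilon$ of $\sigma$ with probability bounded below. For large $t$, the point $\sigma'$ then satisfies $2K+2$ probes aimed at $\sigma_\tau$ and beats it. This contradicts (5.3), since $R_t\to1$. The first inequality follows.

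Call a Gram matrix $A$ *attainable* if, for every $\epsilon>0$, there is $k$ such that the probability that $\mathcal S_k$ contains a tuple with overlaps within $\epsilon$ of $A$ does not tend to zero. We claim:

*If an $n\times n$ matrix $A$, $n\ge2$, is attainable and $c_0=\max_{l<n}A_{ln}<1$, then $A$ has an attainable extension with $A_{l,n+1}=A_{ln}$ for $l<n$ and $A_{n,n+1}\le c_0$.*

Suppose not. By compactness there is $\epsilon>0$, with $c_0+8\epsilon<1$, such that for every $K$, with probability tending to one, no tuple in $\mathcal S_K$ realizes these conditions within $8\epsilon$. Choose a continuity point $c\in(c_0+4\epsilon,c_0+6\epsilon)$. The first inequality gives $c_0\ge q_0$, so $\gamma_*(c)>0$.

By attainability, Lemma 7 and (5.4), there are $k$, $L$ and an independent random set $Q$ for which the following event has probability at least $\delta>0$ along a subsequence:

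- $\operatorname{wd}(\mathcal S_{2k})\le L$;
- some $\sigma^1,\dots,\sigma^n\in\mathcal S_k$ realize $A$ within $2\epsilon$;
- $\sigma^n$ is the best point of $Q$.

In the system with $K$ additional patterns, use the following symmetric rule. Draw $s^1,\dots,s^{n-1}$ independently and uniformly from a maximal $\epsilon$-separated subset of $\mathcal S_k^+$. Select the best point of

$$Q\cap\{\sigma:\ |\sigma\cdot s^l-A_{ln}|\le3\epsilon\ \text{ for all }l<n\},\tag{5.5}$$

provided it lies in $\mathcal S^+_{k+K}$.

On the event above, let the added patterns be probes aimed at $\sigma^n$. For large $t$, with probability close to one, they are all satisfied by $\sigma^1,\dots,\sigma^{n-1}$. They are also all violated by every point of $\mathcal S_{k+K}$ whose overlap with $\sigma^n$ exceeds $c_0+8\epsilon$. Then $\sigma^l\in\mathcal S_k^+\subset\mathcal S_{2k}$ for $l<n$. Hence $|s^l-\sigma^l|\le\epsilon$ for all $l<n$ with probability at least some $\delta'>0$, independent of $K$ and $t$.

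In that case (5.5) contains $\sigma^n$. Its other points in $\mathcal S_{k+K}$ have overlap above $c_0+8\epsilon$ with $\sigma^n$, because no extension exists. They violate all the probes and cannot beat $\sigma^n$. Points outside $\mathcal S_{k+K}$ cannot beat it either, so the rule selects $\sigma^n$. Now (5.1) gives $\delta\delta'/2\le R_t^K$ for large $t$, and hence

$$\delta\delta'/2\le e^{-K\gamma_*(c)}\quad\text{for every }K .$$

This contradiction proves the claim.

We finish as in [11]. If ultrametricity fails, some matrix with $A_{12}<A_{13}\le A_{23}<1$ is attainable. Duplicate the second and third points until there are $m$ of each. Their two barycenters have squared norms at most $A_{23}+1/m$ and inner product $A_{23}$. Their distance is thus at most $\sqrt{2/m}$. But their inner products with the first point differ by $A_{13}-A_{12}>0$, which is impossible for large $m$. ∎

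It suffices to prove (b) along a further subsequence of any given sequence of $N$. Let $O_K$ be the set of overlaps in $\mathcal S_K$. By (a) and Lemma 7, the part of $O_K$ below any level less than one lies within $o_{\mathbb P}(1)$ of a set of tight cardinality, namely the overlaps of a net. Pass to a subsequence along which these sets converge in law in the Hausdorff metric, for all $K$ and all margins $\kappa+s/N$ with $s\in\mathbb Q$.

For all but countably many $q<1$, the distance from $q$ to each of these sets is then bounded away from zero in probability. Call such a $q\in(q_0,1)$ *regular* if $\gamma_*$ is also continuous there. At a regular $q$ the valleys are well defined with probability tending to one.

Fix a regular $q$, and write $\gamma=\gamma_*(q)$ and $p=e^{-\gamma}$. Pass to a subsequence along which the counts converge jointly in law. Let $\pi(m_0,\dots,m_k)$ be the limit of the left side of (2.4).

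**Proposition 8.** *There are numbers $\omega(n)\ge0$, independent of $k$, such that*

$$\pi(m_0,\dots,m_k)=\omega(n)\,n!\prod_{\ell=0}^k\frac{[(1-p)p^{k-\ell}]^{m_\ell}}{m_\ell!},\qquad n=\sum_\ell m_\ell .\tag{5.6}$$

*For the limiting counts, $\ln n_k-\gamma k$ is tight, and $n_k/n_{k+1}\to p$ in probability as $k\to\infty$.*

*Proof.* First aim one probe with $c=-2$ at the best point. For large $t$ it is violated on all of $\mathcal S_{k+1}$ and leaves the counts unchanged, with probability close to one. By (5.1), the systems with $M$ and $M+1$ patterns have the same $\pi$.

Call $\sigma$ a *bottom* if it is the best point of the cap $\{\sigma':\sigma'\cdot\sigma\ge q\}$. Distinct bottoms have overlap below $q$. When the valleys are defined, each contains exactly one bottom.

Apply (5.1) with one new pattern and $c=q$. Let $F$ be the indicator that the new counts are $m=(m_0,\dots,m_k)$, and sum over the new bottoms of cost $H_*^++\ell$, where $\ell<k$. A new bottom that violates the new pattern is an old bottom in $\mathcal S_{k-1}$. If $F\neq0$ there are at most $n$ such old bottoms, since $\mathcal S_{k-1}\subset\mathcal S_k^+$.

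The left side of (5.1), divided by $\varpi_t$, is thus a bounded sum over old bottoms, each receiving a probe. By (5.2) and regularity, as $t\to\infty$ the probe raises the cost of its own valley by one and leaves the other valleys unchanged. With $\mathbf e_\ell$ the unit vectors, Lemma 6 gives, for $m_\ell\ge1$,

$$(m_{\ell-1}+1)\,\pi(m+\mathbf e_{\ell-1}-\mathbf e_\ell)=p\,m_\ell\,\pi(m)\qquad(\ell\ge1),$$

$$\pi(1,m_0-1,m_1,\dots,m_k)=p\,m_0\,\pi(m).$$

Summing over the last count extends these identities to $\ell=k$. They say that $\pi(m)\prod_\ell m_\ell!\,p^{-(k-\ell)m_\ell}$ is unchanged when one valley is raised. Raising all valleys to the top level gives (5.6), with $\omega(n)=\pi(n)(1-p)^{-n}$.

Two marginals of (5.6) are

$$\mathbb P(n_k=n)=\omega(n)\chi_k(n),\qquad \chi_k(n)=(1-p^{k+1})^n-(1-p^k)^n,\tag{5.7}$$

$$\omega(m)=\sum_n\omega(n)\binom nm p^{km}(1-p^k)^{n-m}.\tag{5.8}$$

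The case $m=1$ of (5.8) yields, uniformly in $j$,

$$\sum_{p^{-j}\le n<p^{-j-1}}\omega(n)\le C.\tag{5.9}$$

Since $\chi_k(n)\le\min(np^k,e^{-np^{k+1}})$, tightness follows.

Given $n_k=n$, the depths $k-\ell$ in (5.6) are independent geometric variables, conditioned on an event of probability $\chi_k(n)$. This probability is bounded below when $\ln n-\gamma k$ is bounded. The law of large numbers gives the ratio limit. ∎

It remains to show that $\omega(n)=1/(\gamma n)$. The relations above would also allow a modulation that is asymptotically periodic in $\ln n$.

## VI. Shifts of the margin and the law of degeneracy

Write $H^s$, $H_*(s)$ and $\mathcal S_K^s$ for the quantities at margin $\kappa+s/N$. Let $n(J,s)$ be the largest number of points of $\{H^s\le J\}$ with pairwise overlaps below $q$.

By (3.2), $H_*(s)-H_*(0)$ is tight. Finitely many counts with bounded $s$ and bounded $J-H_*(0)$ therefore involve only points of $\mathcal S_K^{-S}$, with probability close to one, once $S$ and $K$ are large. For a valley $C$ of that set, let $E_C(s)=\min_CH^s$, truncated at $H_*(-S)+K+1$. We may assume that all $n(H_*(0)+k,s)$, with $k\in\mathbb Z$ and $s\in\mathbb Q$, converge jointly in law.

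**Lemma 9.** *In the limit $N\to\infty$:*

*(i) For fixed $s>-S$, the probability that $E_C(s-\epsilon)\ne E_C(s+\epsilon)$ for some $C$ tends to zero with $\epsilon$.*

*(ii) The law of the array $\big(n(H_*(s)+k,\,s+s')\big)_{k,s'}$ does not depend on $s$.*

*(iii) $H_*(s)-H_*(0)\to\infty$ in probability as $s\to\infty$.*

*Proof.* (i) Restrict to bounded width and a fixed gap of overlaps around $q$. By (5.4), an independent set $Q$ cuts out any prescribed valley $C$ with probability at least some $\delta>0$. For $\tau=(K+1)\mathbf 1_{Q^c}$, the truncated minimum of $H^s+\tau$ is then $E_C(s)$. By (3.2), the probability in question is $O(\epsilon/\delta)$.

(ii) Subtract $sv/(aN)$ from every pattern. This changes only $|h|$, and by $O(N^{-1/2})$, so the law of the patterns changes by $o(1)$ in total variation. The effect is to raise the margin at $\sigma$ by $s\,v\cdot\sigma/(aN)$. This is $O(1/N)$ everywhere, and $(s+o_{\mathbb P}(1))/N$ on $\mathcal S_K^{-S}$. Now use (i).

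(iii) Take $M+1$ patterns and raise their margins by $s/N$, one at a time. Suppose the patterns other than $\mu$ satisfy $H_*(s)=H_*(0)$, and let $A$ be their set of minimizers just before step $\mu$. If $\max_{\sigma\in A}g^\mu\cdot\sigma\in[\kappa,\kappa+s/N)$, the minimal cost of the full system first increases at step $\mu$.

The set $A$ lies in the set $\mathcal S_0$ of the other patterns. If that set has width at most $L$ and $v\cdot\sigma\ge a/2$ on it, then $\mathbb P(Z_A<\kappa)\ge c(L)>0$. By (3.1), the required interval has probability at least $c'(L)s/N$. The events for different $\mu$ are disjoint, so

$$\mathbb P\big(H_*(s)=H_*(0),\ \operatorname{wd}(\mathcal S_0)\le L\big)\le C(L)/s+o(1).$$

By (ii), the same applies to consecutive windows, and (iii) follows. ∎

The main step is to move the margin of a single valley.

**Lemma 10.** *Fix a rational $s>0$. For the limiting counts put $J=H_*(0)+k$ and $r_{s'}=n(J,s')/n(J,-s)$. Every limit law of $(r_0,r_s)$ as $k\to\infty$ is supported on $\{r_0^2\le r_s\}$.*

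*Proof.* **Step 1: a nearby system.** Keep the centered patterns $g^\mu-h/\sqrt M$, and replace $h$ by

$$h_1=\sqrt{1-T/N}\;h+\sqrt{T/N}\;\xi,$$

where $\xi$ is an independent standard Gaussian vector. The two systems are exchangeable. On a set of bounded width determined by one of them, their stabilities differ by $O_{\mathbb P}(1/N)$.

Let $\mathcal T$ be the set $\mathcal S_{K'}^{-S'}$ of the $h_1$-system. It follows, using (3.2), that $\mathcal T$ contains the set $\mathcal S_K^{-6s}$ of the $h$-system with probability arbitrarily close to one, if $S'$ and $K'$ are large in terms of $T,K,s$. We condition on the $h_1$-system. Then $\mathcal T$ is fixed, while $h$ is Gaussian with variance $T/N$ per coordinate.

**Step 2: a direction for each valley.** Choose a regular $q'>q$. For each $q'$-valley $C$ of $\mathcal T$, pick $\sigma_C\in C$. Let $\psi$ equal $0$ below $q$, equal $1$ above $q'$, and be linear between. For any $\epsilon>0$, with probability tending to one, there are vectors $u_C$, determined by the $h_1$-system, such that

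$$|u_C|^2\le\frac1{q'-q},\qquad \sup_{\sigma\in\mathcal T}\big|u_C\cdot\sigma-\psi(\sigma\cdot\sigma_C)\big|\le\epsilon.\tag{6.1}$$

To see this, take a fine net $(\sigma_i)$ of $\mathcal T$ containing $\sigma_C$. Its size is tight. By (a), its Gram matrix is within $o_{\mathbb P}(1)$ of an ultrametric matrix $A$ with nonnegative entries. Write $A=\int_0^1\mathbf 1\{A\ge r\}\,dr$. Each integrand is block diagonal, with blocks of ones. Keeping only $r\in[q,q']$ and the block of $\sigma_C$, Jensen's inequality gives

$$A\succeq(q'-q)\,bb^{\mathsf T},\qquad b_i=\psi(A_{iC}).$$

Hence $b_i=u_C\cdot\sigma_i+o_{\mathbb P}(1)$ for a vector $u_C$ of the stated norm. This extends from the net to (6.1).

**Step 3: a Gaussian shift.** Compute all minima and counts within $\mathcal T$, using its $q'$-valleys and no truncation. Let $\Psi:[0,1]^2\to[0,1]$ be continuous, and put $J_C=k+\min_{C'\ne C}E_{C'}(0)$. Define

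$$F_C(h)=\Psi(r_0,r_s)\,\frac{\mathbf 1\{E_C(0)\le J_C\}}{n(J_C,-s)}\;\mathbf 1\big\{n(H_*(4s)+k,-4s)\le L\big\},$$

with the ratios evaluated at level $J_C$. Set $F_C=0$ if the construction in Step 2 fails. For $s'\in\{0,\pm s\}$ put

$$f(s')=\mathbb E\sum_CF_C\big(h-s'\sqrt M\,u_C/N\big).$$

The Gaussian change of variables and the Cauchy–Schwarz inequality give

$$f(0)^2\le f(s)\,f(-s)\,\exp\frac{s^2M}{NT(q'-q)}.\tag{6.2}$$

**Step 4: evaluation of $f$.** The shift raises the margin at $\sigma$ by $s'u_C\cdot\sigma/N$. On $\mathcal T$ this is at most $2s/N$ in absolute value. So a valley with a nonzero term is among those counted by $n(H_*(2s)+k,-2s)$ before the shift. The last indicator in that term bounds this count by $L$. The sum is therefore always at most $L$.

Consider the event that $\mathcal S_K^{-6s}$ is contained in $\mathcal T$, has no overlap in $[q,q']$, and contains all points counted up to level $H_*(6s)+k$. Require also that margin errors of size $2s\epsilon$ change no truncated valley cost at the finitely many margins involved. Choose $K$ large, then $q'$ near $q$, then $T$ large, then $S',K'$ large and $\epsilon$ small. By regularity and Lemma 9(i), the complement of this event has probability arbitrarily small compared with $1/L$. The exponential in (6.2) is arbitrarily close to one.

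On this event the restricted counts are the true ones. The shift along $u_C$ moves the margin of $C$ by $s'$ and leaves the other relevant valleys unchanged. Each count changes by at most one, and $J_C=J$ for all but at most one $C$. Without the cutoff at $L$, the sum is therefore at most $3$, and it equals $\Psi(r_0,r_s)\,r_{s'}+o(1)$ as $n(J,-s)\to\infty$.

The cutoff has no effect when $n(H_*(6s)+k,-6s)\le L$, so it can be removed by letting $L\to\infty$. As $k\to\infty$ we have $n(J,-s)\to\infty$, by Proposition 8. Since $r_{-s}=1$, every limit law satisfies

$$\big(\mathbb E[\Psi r_0]\big)^2\le\mathbb E[\Psi r_s]\;\mathbb E[\Psi].$$

Concentrating $\Psi$ near any point of the support proves the lemma. ∎

*Proof of parts (b) and (c).* For the limiting counts, with $H_*(0)$ as the origin of cost, define

$$\theta_k(s)=H_*(s)+k-\gamma^{-1}\ln n(H_*(s)+k,\,s).$$

By Proposition 8 and Lemma 9(ii), $\theta_k(s)-H_*(s)$ is tight, uniformly in $k$ and $s$. Also $\theta_{k+1}(s)-\theta_k(s)\to0$ in probability. Hence $\ln n(J,s)=\gamma\,(J-\theta_k(s))+o_{\mathbb P}(1)$ for $J=H_*(0)+k$. Lemma 10 becomes

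$$\theta_k(s)-\theta_k(0)\le\theta_k(0)-\theta_k(-s)+o_{\mathbb P}(1)\qquad(k\to\infty).$$

The two increments are tight and have the same law, by Lemma 9(ii). Their difference therefore tends to zero in probability. Applying this along a grid gives, for every rational $s$,

$$\theta_k(s)=\theta_k(0)+s\,V_k+o_{\mathbb P}(1),\qquad V_k=\theta_k(1)-\theta_k(0).\tag{6.3}$$

The slopes $V_k$ are tight. By Lemma 9(iii) they are bounded away from zero in probability.

Let $l\ne0$ be an integer. Since $H_*(s)$ is an integer, $\mathbb E\,e^{2\pi il\theta_k(s)}$ does not depend on $s$. Average it over $s=j/m$ with $0\le j<m^2$, use (6.3), and let $k\to\infty$ and then $m\to\infty$. The geometric sum tends to zero, so $\mathbb E\,e^{2\pi il\theta_k(0)}\to0$. In other words,

$$\ln n_k\ \text{ becomes uniform modulo }\gamma .\tag{6.4}$$

For $m\ge1$ consider the $\gamma$-periodic function

$$\Pi_m(x)=\frac1{m!}\sum_{i\in\mathbb Z}(p^ie^x)^m\exp(-p^ie^x).$$

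Its mean over a period is $1/(\gamma m)$. By (6.4), $\mathbb E\,\Pi_m(\ln n_k)\to1/(\gamma m)$.

Average this expectation over $K\le k<2K$, using (5.7), and average (5.8) over the same range. In the first average the $\chi_k$ telescope. In the second the binomial terms approach Poisson terms. For $p^{-j}\le n<p^{-j-1}$, both kinds of terms are $O(p^{|k-j|})$. By (5.9), both averages therefore equal

$$\frac1K\sum_{p^{-K}\le n<p^{-2K}}\omega(n)\,\Pi_m(\ln n)+o(1).$$

Hence $\omega(m)=1/(\gamma m)$, and (5.6) is (2.4) at every regular $q$.

For an arbitrary continuity point $q$ with $\gamma_*(q)>0$, choose regular points $q^-<q<q^+$. Then $n_\ell(q^-)\le n_\ell(q)\le n_\ell(q^+)$. The limit laws of the outer terms merge as $q^\pm\to q$, so these terms coincide for all $\ell\le k$ with probability close to one. The two partitions into valleys then coincide as well. This proves (b). The limit is the same along every subsequence of $N$, so the full sequence converges.

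Part (c) follows from (2.5) with $k=0$, because $\gamma_*(q)\to\infty$ as $q\uparrow1$, by Lemma 2.

Finally, $\gamma_*$ vanishes on $[0,a^2)$ by Lemma 4. The left side of (2.5) does not refer to the minimizing sequence, and by (a) it tends to one for $q<q_0$. Its right side is strictly decreasing in $\gamma$. All subsequential limits $\gamma_*$ of all minimizing sequences therefore agree at continuity points. The theorem is proved. ∎
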